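# How good can a global Newton method be? The strongly convex case

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** 1) Consider strongly convex functions on $\mathbb R^n$ with a Lipschitz Hessian, condition number $Q\ge2$ and smoothness $S\ge1$, as defined below. To reach an approximate root of the gradient with probability 1/2, every local algorithm, randomized or not, needs at least $cM\ln(2+S/M^{7/2})$ evaluations in the worst case. Here $M=\min(n,\sqrt Q,S^{2/7})$ and $c>0$ is an absolute constant. 2) A deterministic method that knows the constants of the class attains this count to within an absolute factor. Only evaluations are counted, not arithmetic.

**KEYWORDS:** Global Newton methods, lower bounds, randomized algorithms, oracle complexity

Goldstein (1989) rates a global Newton method by the number of steps it takes to reach an approximate root, a point where Kantorovich's theorem takes over. His estimates involve a condition number $Q$ and a smoothness number $S$. His version of Smale's method takes on the order of $S\ln\ln Q$ steps. For the gradient of a strongly convex function, a gradient method takes on the order of $Q\ln(SQ)$. The lower bound he sets against these comes from Nemirovsky and Yudin (1979), and involves $Q$ and the dimension $n$ but not $S$. We determine how far the estimates can be improved in the strongly convex case, for all three parameters at once.

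The closest earlier result is due to Arjevani, Shamir and Shiff (2019). For deterministic methods in sufficiently high dimension they prove a lower bound of order $\min(\sqrt Q,S^{2/7})$ for this phase of the computation, with $S$ measured by the initial distance. They conjecture that a logarithmic factor is missing. Agarwal and Hazan (2018) and Garg, Kothari, Netrapalli and Sherif (2021) treat randomized methods for convex functions. The latter obtain the exponent 2/7 up to logarithms, in a dimension much larger than the number of steps. In the other direction, Monteiro and Svaiter (2013) attain the exponent 2/7 up to a logarithm, which was removed by Kovalev and Gasnikov (2022) and by Carmon et al. (2022). For classes defined by a Lipschitz gradient, the dependence on dimension is studied in the preprint arXiv:2612.37288.

Our lower bound supplies the conjectured factor, covers randomized methods, and holds in every dimension. It follows Nemirovsky and Yudin in hiding the root in nested cubes, a construction extended to randomized methods in the nonsmooth case by Braun, Guzmán and Pokutta (2017). It follows Guzmán and Nemirovski (2015) in smoothing a maximum locally. Two further ingredients keep logarithms from being lost. One is a smoothed maximum whose range and third derivative are both bounded independently of the dimension. The other is a guessing game in which a guess uncovers only a bounded number of coordinates on average. We then give an algorithm showing that the bound is sharp.

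The lower bound applies a fortiori to Goldstein's larger class of maps with nonsymmetric derivative. We make no claim of sharpness there.

Let $C(\mu,\lambda,L)$ be the set of twice differentiable functions $f$ on $\mathbb R^n$ whose Hessian $D$ satisfies
$$\mu I\le D(x)\le\lambda I,\qquad \|D(x)-D(y)\|\le L\|x-y\|$$
for all $x,y$. Here $\mu>0$, and $\lambda=\infty$ is allowed. Write $F=\nabla f$, let $z$ be the root of $F$, and put $Q=\lambda/\mu$. A starting point $x_0$ is given. We say that $f$ has smoothness at most $S$ if
$$L\|F(x_0)\|/\mu^2\le S.$$
Unmarked norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**THEOREM 1. KANTOROVICH (1948).** Put $\beta=\|D^{-1}(x)\|$ and $\eta=\|D^{-1}(x)F(x)\|$. Let $\Lambda$ be the Lipschitz constant of $D$ on the closed ball of radius $2\eta$ about $x$. If $\eta\beta\Lambda\le1/2$, this ball contains $z$, and Newton's method started at $x$ converges to $z$.

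With Goldstein we call $x$ an *approximate root* when $\eta\beta\Lambda\le1/4$.

**REMARK 1.** Replacing $f(x)$ by $L^2\mu^{-3}f(\mu x/L)$ preserves $Q$, $S$ and the approximate roots. We therefore take $\mu=L=1$. Then $\|F(x)\|\le1/4$ makes $x$ an approximate root, and
$$\tfrac12\|x-z\|^2\le f(x)-f(z)\le\tfrac12\|F(x)\|^2 .$$

**ALGORITHMS.** A *local algorithm* knows $n,\mu,\lambda,L,S$ and generates points $x_1,x_2,\dots$ The point $x_{t+1}$ may depend on a random seed and on any information determined by $f$ in arbitrarily small neighborhoods of $x_0,\dots,x_t$. All rules are assumed measurable. Each point counts as one step.

Let $N(n,Q,S)$ be the least $N\ge1$ for which some local algorithm has the following property. For every $f\in C(\mu,\lambda,L)$ of smoothness at most $S$, one of $x_1,\dots,x_N$ is an approximate root with probability at least 1/2.

**THEOREM 2.** Let $n\ge1$, $2\le Q\le\infty$, $S\ge1$, and $M=\min(n,\sqrt Q,S^{2/7})$. Then
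$$c\,M\ln\Big(2+\frac S{M^{7/2}}\Big)\le N(n,Q,S)\le C\,M\ln\Big(2+\frac S{M^{7/2}}\Big).$$
The upper bound is attained by a deterministic algorithm that uses only values of $f$, $F$ and $D$.

The lower bound takes four lemmas. We write $s_+=\max(s,0)$.

**LEMMA 1.** For a vector $a$ of any finite length define
$$\Gamma_w(a)=\min_{t\in\mathbb R}\Big(t+\frac1{3w^2}\sum_i(a_i-t)_+^3\Big),\qquad \Gamma(a)=\int_1^2\Gamma_w(a)\,dw .$$
Then:

a) $\max_i a_i-2\le\Gamma(a)\le\max_i a_i$.

b) $\Gamma$ is $C^2$, its gradient is a probability vector, and $0\le\Gamma''\le2I$.

c) $\Gamma''$ has Lipschitz constant at most 12.

d) Deleting any coordinates with $a_i<\max_j a_j-2$ leaves $\Gamma$ unchanged near $a$.

**PROOF.** The minimizing $t$ is the unique solution of $\sum(a_i-t)_+^2=w^2$. Hence $t\ge\max a_i-2$. This gives d) and the left side of a). Substituting $t=\max a_i$ gives the right side.

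Put $u_i=(a_i-t)_+$ and $W=\sum u_i$, and let $P$ be the number of positive $u_i$. Note that $\|u\|=w\le W$. By the implicit function theorem $t$ is $C^1$ in $(a,w)$, with
$$\nabla_a t=u/W,\qquad \partial t/\partial w=-w/W .$$
Thus $\partial\Gamma_w/\partial a_i=u_i^2/w^2$. For a unit vector $h$,
$$\langle\Gamma_w''h,h\rangle=\frac2{w^2}\sum_iu_i(h_i-\theta)^2,\qquad\theta=\langle u,h\rangle/W. \tag{a}$$
The sum is at most $\sum u_ih_i^2\le w$. This proves b).

For c), move $a$ along a line with unit velocity $e$, keeping $w$ fixed. The expression (a) is locally Lipschitz along the line. Since $\sum u_i(h_i-\theta)=0$, its derivative is almost everywhere
$$\frac2{w^2}\sum_{u_i>0}(e_i-\dot t)(h_i-\theta)^2 .$$
Both $|\dot t|$ and $|\theta|$ are at most $w/W$. By the inequalities of Hölder and Minkowski in $\ell_3$, the derivative has absolute value at most
$$\frac2{w^2}\Big(1+\frac{P^{1/3}w}{W}\Big)^3\le\frac8{w^2}+\frac{8Pw}{W^3}. \tag{b}$$
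The last term can be large for a single $w$, which is the reason for averaging. For fixed $a$ we have $\partial W/\partial w=Pw/W$ except at finitely many $w$. Since $W\ge1$,
$$\int_1^2\frac{Pw}{W^3}\,dw=\int\frac{dW}{W^2}\le1 .$$
So the right side of (b) has integral at most 12 over $1\le w\le2$. Integrating along the line and using Fubini's theorem gives c). ∎

For $y\in\mathbb R^m$ put $\epsilon=1/(500m)$ and $\nu(y)=\epsilon\,\Gamma(y/\epsilon,-y/\epsilon)$, where $\Gamma$ now has $2m$ arguments. By Lemma 1,
$$\|y\|_\infty-0.004\le\nu(y)\le\|y\|_\infty,\qquad\|\nabla\nu\|\le1,\qquad0\le\nu''\le CmI,$$
and $\nu''$ has Lipschitz constant at most $Cm^2$. Near $y$, the function $\nu$ can be computed from just those coordinates for which $|y_i|\ge\|y\|_\infty-1/m$.

This suggests a game. A point $\xi$ is drawn uniformly from $[-1,1]^m$, and a player makes guesses $y^1,y^2,\dots$ in $\mathbb R^m$. The *reply* to a guess $y$ is the list of pairs $(i,\xi_i)$ for which
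$$|y_i-\xi_i|\ge\|y-\xi\|_\infty-1/m .$$
The guess *wins* if $\|y-\xi\|_\infty\le1/16$.

**LEMMA 2.** Let $T=\lfloor m/32\rfloor$. For any deterministic player, the probability that one of the first $T+1$ guesses wins is at most 1/4.

**PROOF.** This is clear if $T=0$, so let $m\ge32$. A reply determines $\|y-\xi\|_\infty$. We may therefore assume that the player repeats a winning guess, and consider only $y^{T+1}$. Extend the player's rule arbitrarily to lists of replies that cannot occur.

For a nonempty set $J$ of indices, the *$J$-game* is played by the same player, but the replies, including the maximum in their definition, use only the coordinates in $J$. Its guesses are functions of $(\xi_i)_{i\in J}$. If the first $t-1$ true replies list only indices in $J$, then by induction the first $t$ guesses of the two games agree.

Let $A$ be the set of indices listed in the first $T$ true replies. Call $(i,t)$ a *near tie* if $i$ is first listed at time $t$ and is not the unique maximizer of $|y^t_j-\xi_j|$. At each time, all newly listed indices except at most one give near ties.

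Fix $(i,t)$. Let $y$ be the $t$-th guess in the game that omits coordinate $i$, and put $v=\max_{j\ne i}|y_j-\xi_j|$. Both are independent of $\xi_i$. If $(i,t)$ is a near tie, then $y^t=y$ and
$$v-1/m\le|y_i-\xi_i|\le v .$$
These inequalities hold with probability at most $1/m$. Hence $\mathbb E|A|\le2T$, and
$$\Pr(|A|>m/2)\le4T/m\le1/8 .$$

If $|A|\le m/2$, then $A$ lies in some set $J$ of size $\lfloor m/2\rfloor$, and $y^{T+1}$ equals the corresponding guess of the $J$-game. For fixed $J$, that guess is independent of the other $\lceil m/2\rceil$ coordinates of $\xi$. So the probability of winning with $|A|\le m/2$ is at most
$$\binom m{\lfloor m/2\rfloor}16^{-\lceil m/2\rceil}\le2^{-m}\le1/8 .\qquad∎$$

We now nest $K$ such games. Let $\bar x$ denote the first $m$ coordinates of $x\in\mathbb R^n$, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^m$.

**LEMMA 3.** There are absolute constants $C_1\ge2$ and $C_2\ge32$ for which the following holds. Let $m\le n$ and $K$ be positive integers. Put $\lambda_1=2$, and $\lambda_m=C_1m^2$ for $m\ge2$. Given $\xi^1,\dots,\xi^K\in[-1,1]^m$, put $c_0=0$ and, for $1\le k\le K$,
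$$r_k=C_2m^3\,1000^{K-k},\qquad c_k=c_{k-1}+r_k\xi^k,\qquad B_k=\{x:\|\bar x-c_k\|_\infty\le r_k/16\}.$$
Let $x_0=(5r_1\mathbf 1,0)$. To each choice of $\xi^1,\dots,\xi^K$ one can assign $f\in C(1,\lambda_m,1)$, with $z=(c_K,0)$, so that:

(A) $\|F(x_0)\|\le13\sqrt m\,r_1$.

(B) Every approximate root lies in $B_K$.

(C) If $x\notin B_k$, then $f$ near $x$ is determined by $\xi^1,\dots,\xi^{k-1}$ and the reply to the guess $(\bar x-c_{k-1})/r_k$ in the game for $\xi^k$.

**PROOF.** We take $n=m$. For $n>m$, add half the squared norm of the remaining coordinates; the argument is unchanged. The boxes are nested. Put $B_0=\mathbb R^m$ and $B_{K+1}=\emptyset$.

Fix a smooth function $\phi$ on $\mathbb R$ that vanishes outside $[-1,1]$ and equals $\kappa s^3$ near 0, with $\kappa>0$. Scale it so that it and its first three derivatives are bounded by 1/2.

*The case $m\ge2$.* Put $E_k=4mr_k^2$, $b_1=0$, and
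$$b_{k+1}=b_k+\tfrac12r_k^2\|\xi^k\|^2+E_k/40 .$$
With $e$ the first coordinate vector, define
$$\begin{aligned}
f_0(x)&=\tfrac12\|x\|^2+8r_1\langle\mathbf 1,x\rangle-3E_1,\\
f_k(x)&=\tfrac12\|x-c_{k-1}\|^2+E_k\,\nu\big((x-c_k)/r_k\big)+b_k\qquad(1\le k\le K),\\
f_{K+1}(x)&=\tfrac34\|x-c_K\|^2+\phi(\langle e,x-c_K\rangle)+b_{K+1}.
\end{aligned}$$
Set $r_0=r_1$, $E_0=E_1$, and $G_k=(f_k-f_{k+1})/E_k$. Fix a smooth convex $\chi$ with $\chi(s)=s_+$ for $|s|\ge0.01$. Our function is
$$f=f_{k+1}+E_k\,\chi(G_k)\quad\text{on }B_k\setminus B_{k+1},\qquad0\le k\le K. \tag{c}$$
The $k$-th formula gives $f_k$ where $G_k\ge0.01$, and $f_{k+1}$ where $G_k\le-0.01$.

We first check that the pieces fit. For $1\le k\le K$ put $y=(x-c_k)/r_k$ and $v=\|y\|_\infty$. Then
$$G_k=\nu(y)+\frac{\langle y,\xi^k\rangle}{4m}-R_k-\frac1{40},$$
where
$$R_k=10^{-6}\nu(1000y-\xi^{k+1})\quad(k<K),\qquad R_K=\frac{\|y\|^2}{16m}+\frac{\phi(r_K\langle e,y\rangle)}{E_K}.$$
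For $v\le1/8$ we have $|R_k|\le0.002$. Also $|\langle y,\xi^k\rangle|\le mv$. Hence, in that range,
$$0.75v-0.031\le G_k\le1.25v-0.023 .$$
So $G_k>0.01$ on the boundary of $B_k$, where $v=1/16$. Also $G_k<-0.01$ on the set $v\le0.01$, which contains $B_{k+1}$ and $c_k$. For $k=0$,
$$G_0=\frac{2\langle\mathbf 1,x\rangle}{mr_1}-3-\nu\big((x-c_1)/r_1\big).$$
This is below $-0.8$ on $B_1$ and at least 1 at $x_0$.

Thus near the boundary of $B_k$, $1\le k\le K$, both adjacent formulas give $f_k$, and $f$ is $C^2$. Near $x_0$ we have $f=f_0$, so $F(x_0)=13r_1\mathbf 1$. This is (A). Near $c_K$ we have $f=f_{K+1}$, so $F(c_K)=0$.

Next we bound the Hessian. On the $k$-th piece,
$$D=\chi'(G_k)f_k''+(1-\chi'(G_k))f_{k+1}''+E_k\chi''(G_k)\nabla G_k\nabla G_k^{T}. \tag{d}$$
Here $0\le\chi'\le1$, $0\le\chi''\le C$, and $\|\nabla G_k\|\le3/r_k$. Each $f_j''$ lies between $I$ and $Cm^2I$. It follows that $I\le D\le C_1m^2I$, with $C_1$ independent of $C_2$.

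The Lipschitz constant of $f_j''$ is at most $Cm^3/r_K$ for $j\le K$, and at most 1/2 for $j=K+1$. Differentiating the other factors in (d) contributes at most
$$C\|\nabla G_k\|\,\|f_k''-f_{k+1}''\|+CE_k\|\nabla G_k\|^3\le Cm^2/r_K .$$
Since $r_K=C_2m^3$, a large $C_2$ makes the Lipschitz constant of $D$ at most 1 locally, and hence globally.

If $x\notin B_k$, then $x\in B_{j-1}\setminus B_j$ for some $j\le k$. Near $x$, formula (c) uses only $f_{j-1}$ and $f_j$. These depend on $\xi^1,\dots,\xi^{j-1}$, and on $\xi^j$ only through $\nu\big((x-c_{j-1})/r_j-\xi^j\big)$. So (C) follows from the locality of $\nu$.

*The case $m=1$.* To keep the condition number at 2 we use nested perturbations of a parabola, as in Appendix A.3 of arXiv:2612.37288. Fix a smooth $\psi$ with $\psi(s)=s$ on $[-2,2]$, $\psi=0$ outside $[-50,50]$, and $|\psi''|\le1/3$. One obtains it by mollifying a piecewise quadratic function. Put
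$$f(x)=\tfrac34x^2-\tfrac32\sum_{k=1}^Kr_k^2\,\xi^k\,\psi\Big(\frac{x-c_{k-1}}{r_k}\Big)+\phi(x-c_K).$$
The $k$-th term of the sum vanishes outside $B_{k-1}$ and is affine on $B_k$. The term with $\phi$ vanishes outside $B_K$. So at each point at most one perturbation has a nonzero second derivative. Therefore $1\le f''\le2$, and $|f'''|\le1$ for large $C_2$.

On $B_K$ we have $F(x)=\frac32(x-c_K)+\phi'(x-c_K)$, so $z=c_K$. Then $|F(x_0)|\le2|x_0-c_K|\le13r_1$, which is (A). Outside $B_k$ the function depends only on $\xi^1,\dots,\xi^k$. When $m=1$ every reply discloses $\xi^k$, so (C) holds.

*Proof of (B) in both cases.* Let $x\ne z$ be an approximate root. By Theorem 1 the ball of radius $2\eta$ about $x$ contains $z$, so it contains open sets arbitrarily close to $z$. On these,
$$D(y)=\tfrac32I+6\kappa\langle e,y-z\rangle ee^T,$$
whence $\Lambda\ge6\kappa$. Also $\beta\ge1/\lambda_m$. Therefore
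$$\|x-z\|\le2\eta\le\frac1{2\beta\Lambda}\le\frac{C_1m^2}{12\kappa}.$$
For large $C_2$ this is at most $r_K/16$. ∎

**LEMMA 4.** For every local algorithm there is a function of Lemma 3 on which, with probability at least 5/8, no $x_t$ with $t\le mK/96$ lies in $B_K$.

**PROOF.** Draw $\xi^1,\dots,\xi^K$ independently and uniformly, and fix the seed of the algorithm. Let $\tau_k$ be the first $t$ with $x_t\in B_k$, and put $\tau_0=0$. Call stage $k$ *short* if $\tau_{k-1}<\infty$ and $\tau_k-\tau_{k-1}\le m/32$.

Condition on $\xi^1,\dots,\xi^{k-1}$. By (C), this fixes $\tau_{k-1}$. If that time is finite, it also fixes $x_{\tau_{k-1}}$ and all information obtained at earlier points. From then until $B_k$ is entered, (C) shows that the algorithm can be simulated by a player in the game for $\xi^k$, with guesses $(\bar x_t-c_{k-1})/r_k$. A guess wins exactly when $x_t\in B_k$. By Lemma 2, stage $k$ is short with probability at most 1/4.

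The expected number of short stages is thus at most $K/4$. If $\tau_K\le mK/96$, at least $2K/3$ stages are short. By Markov's inequality this has probability at most 3/8. Average over the seed, and then fix $\xi^1,\dots,\xi^K$ for which the probability is at most 3/8. ∎

**PROOF OF THE LOWER BOUND IN THEOREM 2.** Put $C_3=13C_2$. After a translation, the starting point may be taken as in Lemma 3. Lemmas 3 and 4 give
$$N(n,Q,S)>\frac{mK}{96}\quad\text{whenever}\quad m\le n,\quad\lambda_m\le Q,\quad C_3m^{7/2}1000^{K-1}\le S .$$
Fix an absolute constant $a\in(0,1]$ with $C_1a^2\le1$ and $C_3a^{7/2}\le1$.

If $aM\ge1$, take $m=\lfloor aM\rfloor$ and $K=1+\lfloor\log_{1000}(S/M^{7/2})\rfloor$. The three conditions hold, and $mK\ge cM\ln(2+S/M^{7/2})$.

If $aM<1$, then $1\le M<1/a$, and it suffices to show $N\ge c\ln(2+S)$. For $S\ge C_3$ take $m=1$ and $K=1+\lfloor\log_{1000}(S/C_3)\rfloor$. For $S<C_3$ use $N\ge1$. ∎

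**REMARK 2.** In the original units our functions satisfy $\|x_0-z\|\le S\mu/L$, and every point with $f(x)-f(z)\le\mu^3/L^2$ lies in $B_K$. So the lower bound also holds in the setting of Arjevani, Shamir and Shiff, where the initial distance is bounded and a small error in $f$ is required. For $n\ge\sqrt Q$ and $S\ge Q^2$ it has order $\sqrt Q\ln(QS^2)$. This is the full logarithmic factor of the upper bound they discuss.

**REMARK 3.** Outside $B_K$ we have $f(x)-f(z)\ge mr_K^2/512$. For $m=1$ this follows from strong convexity. For $m\ge2$ it follows from convexity and from $G_K>0.01$ on the boundary of $B_K$. Also $f(x_0)-f(z)\le85mr_1^2$. So reducing the error by a factor $\varepsilon\le10^{-6K}$ requires entering $B_K$. When $L$ is unrestricted and $\varepsilon\le10^{-6}$, Lemma 4 therefore gives a lower bound of $c\min(n,\sqrt Q)\ln(1/\varepsilon)$ steps. This is the bound Goldstein quotes, without its divisor $\ln\min(n,\sqrt Q)$. We claim no priority for this consequence.

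We turn to the upper bound. It uses three known results.

**THEOREM 3.**

a) LOVÁSZ–VEMPALA (2007, Lemma 5.12), after Grünbaum. A closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.

b) ŠIDÁK (1967). A centered Gaussian vector $(X_1,\dots,X_T)$ satisfies $\Pr(|X_k|\le a_k\text{ for all }k)\ge\prod_k\Pr(|X_k|\le a_k)$.

c) NESTEROV (2004, Section 2.2). For $Q<\infty$, the accelerated gradient method finds in $k$ gradient evaluations a point $y$ with $f(y)-f(z)\le2e^{-k/\sqrt Q}(f(x_0)-f(z))$.

We also use the cubic Newton step of Nesterov and Polyak (2006). Put $x^+=x+h$, where $h$ minimizes
$$\langle F(x),h\rangle+\tfrac12\langle D(x)h,h\rangle+\tfrac13\|h\|^3 .$$
Then $F(x)+D(x)h=-\|h\|h$, so $F(x^+)$ is within $\|h\|^2/2$ of $-\|h\|h$. Hence $\|F(x^+)\|\le\frac32\|h\|^2$, and
$$\langle F(x^+),x-x^+\rangle\ge\tfrac12\|h\|^3\ge\tfrac14\|F(x^+)\|^{3/2}. \tag{e}$$

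The next algorithm couples two sequences, as accelerated methods do. One of them consists of centers of gravity, as in the method of Levin (1965) and Newman (1965). A cut through the center may exclude the root, so we only reduce the weight of the excluded side, in the manner of Littlestone and Warmuth (1994).

**ALGORITHM CGN.** The data are a real number $m\ge1$, a number $\Delta\ge m^7$, and a point $y_0$ with $f(y_0)-f(z)\le\Delta$. Put
$$\sigma=\frac{m^3}8,\qquad q=\frac{2\Delta}{n\sigma^2},\qquad p_0(u)=\exp\Big(-\frac{\|u-y_0\|^2}{2\sigma^2(1+q)}\Big).$$
For $k=0,1,\dots$ do the following.

1. Let $v_k$ be the centroid of $p_k$, and put $w_k=(1-1/m)y_k+v_k/m$.
2. Compute $w_k^+$ and $g_k=F(w_k^+)$.
3. Let $y_{k+1}$ be whichever of $y_k$ and $w_k^+$ has the smaller value of $f$. Put $d_k=f(y_k)-f(y_{k+1})$.
4. With $s_k=md_k+m^7/4$, set
$$p_{k+1}(u)=p_k(u)\exp\Big(-\big(1+\langle g_k,u-v_k\rangle/s_k\big)_+\Big).$$

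Each $p_k$ is positive, integrable and log-concave. An iteration costs two steps, at $w_k$ and $w_k^+$.

**LEMMA 5.** CGN gives $f(y_T)-f(z)\le m^7$ whenever
$$T\ge80\,m\ln\frac\Delta{m^7}+5n\ln\Big(1+\frac{128\Delta}{nm^6}\Big).$$

**PROOF.** Put $\Delta_k=f(y_k)-f(z)$, and suppose that $\Delta_T>m^7$. Then $\Delta_k>m^7$ and $g_k\ne0$ for all $k<T$. We show that the total weight falls faster than the weight near $z$ can.

The factor in item 4 never exceeds 1. It is at most $1/e$ on the half-space $\langle g_k,u-v_k\rangle\ge0$. By Theorem 3a,
$$\int p_T\le\big(1-e^{-1}(1-e^{-1})\big)^T\int p_0\le0.77^T\int p_0 . \tag{f}$$

The tangent plane of $f$ at $w_k^+$ lies below $f$ at both $y_k$ and $z$. Therefore
$$\Big(1-\frac1m\Big)f(y_k)+\frac1mf(z)\ge f(w_k^+)+\langle g_k,w_k-w_k^+\rangle+\frac1m\langle g_k,z-v_k\rangle .$$
Using (e) and $f(w_k^+)\ge f(y_k)-d_k$, we get
$$\langle g_k,z-v_k\rangle\le md_k-\Delta_k-\frac m4\|g_k\|^{3/2}.$$
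The inequality $a+b\ge a^{1/3}b^{2/3}$ gives
$$\frac{m^7}2+\frac m4\|g_k\|^{3/2}\ge\frac{m^3}4\|g_k\|=2\sigma\|g_k\| .$$
Define
$$U=\{u:\ |\langle g_k,u-z\rangle|\le2\sigma\|g_k\|\text{ for all }k<T\}.$$
For $u\in U$ the last two inequalities yield
$$\langle g_k,u-v_k\rangle\le md_k-\Delta_k/2 .$$
So on $U$ the factor in item 4 is always at least $e^{-2}$, and it equals 1 when $md_k\le\Delta_k/8$. Let $b$ be the number of $k<T$ with $md_k>\Delta_k/8$. Each such iteration multiplies $\Delta_k$ by less than $e^{-1/(8m)}$. Hence
$$b\le8m\ln(\Delta/m^7),\qquad\int p_T\ge e^{-2b}\int_Up_0 . \tag{g}$$

It remains to estimate the initial weight of $U$. The set $U-z$ is symmetric about 0, and $\|z-y_0\|^2\le2\Delta=nq\sigma^2$. Pairing $z+h$ with $z-h$ gives
$$\int_Up_0\ge\exp\Big(-\frac{nq}{2(1+q)}\Big)\int_{U-z}e^{-\|h\|^2/(2\sigma^2)}\,dh .$$
A standard normal variable lies in $[-2,2]$ with probability above 0.95. By Theorem 3b the last integral is therefore at least $0.95^T(2\pi\sigma^2)^{n/2}$. Since $q/(1+q)\le\ln(1+q)$ and $\int p_0=(2\pi\sigma^2(1+q))^{n/2}$,
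$$\int_Up_0\ge0.95^T(1+q)^{-n}\int p_0 . \tag{h}$$

Combine (f), (g) and (h), noting that $\ln(0.95/0.77)>1/5$. We obtain $T<10b+5n\ln(1+q)$, contrary to the choice of $T$. ∎

**PROOF OF THE UPPER BOUND IN THEOREM 2.** Initially $f(x_0)-f(z)\le S^2/2$, and $M^7\le S^2$. We first reduce the error to $M^7$.

- If $M=S^{2/7}$, there is nothing to do.
- If $M=\sqrt Q$, use Theorem 3c.
- If $M=n$, run CGN with $m=n$ and $\Delta=S^2$.

In each case the cost is at most $CM\ln(2+S/M^{7/2})$ steps.

Next put $m_j=\max(1,2^{-j}M)$. For $j=1,2,\dots$, ending with the first $j$ for which $m_j=1$, run CGN with $m=m_j$ and $\Delta=m_{j-1}^7$. Here $\Delta\le128m_j^7$. By Lemma 5 and $\ln(1+s)\le s$, the $j$-th run costs at most $Cm_j$ steps, whatever the dimension. So after at most $CM$ further steps the error is at most 1.

Finally iterate $x\mapsto x^+$. By convexity and (e), a step with $\|F(x^+)\|>1/4$ lowers $f$ by more than 1/32. Within 32 steps we therefore reach a point with $\|F\|\le1/4$, which is an approximate root. ∎

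**Comparing the algorithms.** The first three lines below are the orders of Goldstein's estimates for large $S$ and $Q$. The last line is Theorem 2.

| Method | Steps |
|---|---|
| SGN (Smale's method) | $S\ln\ln Q$ |
| GRAD2 | $(S+Q^2)\ln S$ |
| GRAD1 | $Q\ln(SQ)$ |
| Best possible on $C(\mu,\lambda,L)$ | $M\ln(2+S/M^{7/2})$ |

For fixed $Q\ge2$, the dependence of GRAD1 on $S$ cannot be improved, even in one dimension. When $n\ge\sqrt Q$ and $S\ge Q^2$, its estimate is too large by a factor of order exactly $\sqrt Q$. Nesterov's method is then optimal, so Hessians and randomization together save at most a constant factor.

For a count that is free of both $Q$ and $n$, the factor $S$ of SGN can be lowered to $S^{2/7}$ and no further. A dimension of order $S^{2/7}$ already forces this. In smaller dimensions the best count free of $Q$ is $n\ln(2+S/n^{7/2})$.

CGN requires centroids in $\mathbb R^n$ and is not proposed as a practical method. Its purpose is to show that the lower bound is sharp.
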